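# Structured Stochastic Linear Bandits Without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the $\widetilde O(\psi(E_r)w(\Omega_R)\sqrt{pT})$ regret bound of Johnson, Sivakumar and Banerjee for linear bandits structured by an arbitrary norm. The proof covers their algorithm and parameter choices, under the covariance assumption made in their analysis. Jensen's inequality replaces generic chaining, and one application of Azuma's inequality replaces the restricted eigenvalue theory.

The covariance assumption is not listed in their theorem, and we show that the theorem is false without it. We then prove the same rate with no such assumption, at every horizon, for a variant that explores longer and computes their estimator only once.

## 1 Introduction

We study the stochastic linear bandit on the Euclidean unit ball of $\mathbb R^p$. In each of $T$ rounds, a learner plays a vector $x_t$ and observes $\langle x_t,\theta^*\rangle$ corrupted by noise. Its regret $R_T$ is its total mean loss in excess of that of the best fixed vector.

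Suppose a norm $R$ captures the structure of $\theta^*$, as the $L_1$ norm captures sparsity. The main theorem of Johnson, Sivakumar and Banerjee [10, Theorem 11] asserts that, for large $T$, their optimistic algorithm satisfies
$$R_T\le \widetilde O\big(\psi(E_r)\,w(\Omega_R)\sqrt p\sqrt T\big)\tag{1}$$
with high probability. Here $\psi(E_r)$ is a norm compatibility constant and $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$. Our aim is an elementary proof of (1) with all hypotheses explicit.

### 1.1 Previous Works

Dani et al. [7] and Abbasi-Yadkori et al. [1] obtained regret $\widetilde O(p\sqrt T)$ using confidence ellipsoids. For $s$-sparse parameters, [2] obtained $\widetilde O(\sqrt{spT})$.

The only arguments we know for (1) with a general norm are in the draft [10] and its revision [11]. We follow [10]. The revision allows other decision sets and randomly perturbs each action. On the ball, that perturbation has radius $1/2$ in every round, so for fixed $p$ it costs linear expected regret.

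Like [10], we use the basic inequality of regularized regression [14, 3] and the determinant argument of [7]. We prove both in the form needed.

Our noise bound combines two known devices. The first is the comparison of random signs with Gaussians through Jensen's inequality [12, Section 4.2]. The second is the replacement of increments one at a time inside a convex function; see Davis and Power [8, Theorem 19] for a version with scalar coordinates. Van Handel [17] proves a much deeper comparison for all sub-Gaussian vectors, which we do not need.

Our variant takes from Rusmevichientong and Tsitsiklis [16] the idea of exploring along a basis and then using the curvature of the ball. Related methods treat ellipsoids [18] and sparse parameters on the sphere [6]. Committing to a regularized estimate appears in [9, 13], with $T^{2/3}$ regret in settings without curvature. The growth of the design matrix on curved decision sets is studied in [4].

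### 1.2 Overview of Contributions

The first contribution is a proof of (1) for the algorithm of [10] under the assumptions of that paper (Theorem 1). The original argument uses the majorizing measure theorem, a chaining tail bound, two restricted eigenvalue theorems for sub-Gaussian designs, and an extension of one of them to martingales. Ours consists of four short lemmas and quotes only Gaussian concentration and Azuma's inequality in a Euclidean space.

The second concerns the assumptions. Partway through its proof, [10] assumes a lower bound on the covariance of the algorithm's own actions. If Theorem 11 of [10] is read without this assumption, it is false: the regret can exceed $T^{2/3}$ in dimension two (Proposition 1).

The third is an unconditional proof of (1) for a simpler algorithm (Theorem 2). It needs only two of the four lemmas.

## 2 Problem Setting

The setting is that of [10]. The horizon $T\ge2$ is known, $\|\theta^*\|_2=1$, and every action satisfies $\|x_t\|_2\le1$. The observed loss is $\ell_t=\langle x_t,\theta^*\rangle+\eta_t$.

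Let $\mathcal H_t$ be the history through round $t$, and let $\mathcal F_{t-1}=\sigma(\mathcal H_{t-1},x_t)$. For a known $B>0$, the noise satisfies
$$|\eta_t|\le B,\qquad \mathbb E[\eta_t\mid\mathcal F_{t-1}]=0.$$
The best action is $-\theta^*$, so
$$R_T=\sum_{t=1}^T r_t,\qquad r_t=1+\langle x_t,\theta^*\rangle\in[0,2].$$
Expanding the square gives
$$\|x_t+\theta^*\|_2^2\le 2r_t,\quad\text{with equality when }\|x_t\|_2=1.\tag{2}$$
We write
$$D_t=\sum_{s\le t}x_sx_s^\top,\qquad S_t=\sum_{s\le t}\eta_sx_s,\qquad \|u\|_D^2=u^\top Du.$$

## 3 Structured Estimation

Let $R$ be any norm, with unit ball $\Omega_R$ and dual norm $R^*$. Let $g\sim N(0,I_p)$ and fix a constant $\rho>1$. Define
$$E_r=\{u:R(\theta^*+u)\le R(\theta^*)+R(u)/\rho\},\qquad A=\{u/\|u\|_2:u\in E_r\setminus\{0\}\},$$
$$\psi=\psi(E_r)=\sup_{u\in A}R(u),\qquad w=w(\Omega_R)=\mathbb E R^*(g),\qquad \phi=2\sup_{u\in\Omega_R}\|u\|_2.$$
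As in [10], the learner knows $\psi$. Any known upper bound can be used in its place.

The regularization scale of [10] is
$$\lambda=2LB(1+\alpha)w,\qquad \alpha=\frac{\phi\sqrt{2\log T}}{2w},$$
where $L$ is an unspecified constant. Any $L\ge\rho\sqrt\pi$ will do here.

For $u\in\Omega_R$ we have $w\ge\mathbb E|\langle g,u\rangle|=\sqrt{2/\pi}\,\|u\|_2$. Thus $\phi\le\sqrt{2\pi}\,w$. Since $-\theta^*\in A$, we also have $\theta^*/\psi\in\Omega_R$. Consequently
$$\lambda=O\big(Bw\sqrt{\log T}\big),\qquad \psi w\ge\sqrt{2/\pi}.\tag{3}$$

Given $t$ observations and a number $k>0$, the estimator is
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \sum_{s\le t}(\ell_s-\langle x_s,\theta\rangle)^2+\lambda\sqrt k\,R(\theta).\tag{4}$$

**Lemma 1.** *Let $\kappa>0$. If $2\rho R^*(S_t)\le\lambda\sqrt k$ and $u^\top D_tu\ge\kappa k$ for all $u\in A$, then*
$$\|\hat\theta-\theta^*\|_{D_t}\le\lambda\psi/\sqrt\kappa .$$

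**Proof:** Put $\Delta=\hat\theta-\theta^*$. Optimality in (4) gives a subgradient $z$ of $R$ at $\hat\theta$ with
$$2D_t\Delta=2S_t-\lambda\sqrt k\,z.\tag{5}$$
Take the inner product with $\Delta$. Since $\langle z,\Delta\rangle\ge R(\hat\theta)-R(\theta^*)$ and $\langle S_t,\Delta\rangle\le R^*(S_t)R(\Delta)$,
$$2\|\Delta\|_{D_t}^2\le\lambda\sqrt k\,\big[R(\Delta)/\rho+R(\theta^*)-R(\hat\theta)\big].$$
The bracket must be nonnegative, which says that $\Delta\in E_r$. By the triangle inequality, the bracket is at most
$$2R(\Delta)\le2\psi\|\Delta\|_2\le2\psi\|\Delta\|_{D_t}/\sqrt{\kappa k}.$$
Substituting this bound proves the lemma. ∎

## 4 Algorithms

### 4.1 The Optimistic Algorithm

**Algorithm 1 (from [10]).** The inputs are a burn-in length $n\ge1$ and a constant $\kappa\in(0,1]$. Set $\beta=\lambda\psi/\kappa$ and play $n$ initial actions. Then, for $t=n,\dots,T-1$:

1. Compute $\hat\theta_t$ from (4) with $k=t$.
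2. Form $C_t=\{\theta:\|\theta-\hat\theta_t\|_{D_t}\le\beta\}$.
3. Choose $(x_{t+1},\widetilde\theta_{t+1})$ to minimize $\langle x,\theta\rangle$ over $\|x\|_2\le1$ and $\theta\in C_t$. Play $x_{t+1}$.

Dividing (4) by $t$ recovers the penalty $\lambda_t=\lambda/\sqrt t$ of [10], and $\beta$ is the radius in its Theorem 11. There the initial actions are random, and $n$ is of the order of the squared Gaussian width of $A$. We allow any $n$ and any initial actions in the ball.

When $D_t$ is invertible, $\widetilde\theta_{t+1}$ is a point of largest Euclidean norm in $C_t$, and $x_{t+1}=-\widetilde\theta_{t+1}/\|\widetilde\theta_{t+1}\|_2$. When $D_t$ is singular, $C_t$ is unbounded along $\ker D_t$ and step 3 has no minimizer. This case is left undefined in [10]. We complete the rule by playing a unit vector in $\ker D_t$.

### 4.2 A Variant With One Estimate

**Algorithm 1′.** Set $m=\lceil\lambda\psi\sqrt{T/p}\,\rceil$.

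1. Play each standard basis vector $m$ times in a fixed order, stopping if the horizon is reached.
2. Compute $\hat\theta$ from (4) with $t=pm$ and $k=m$.
3. Play $-\hat\theta/\|\hat\theta\|_2$ in all remaining rounds, or any unit vector if $\hat\theta=0$.

Here $D_{pm}=mI$, so the confidence ellipsoid is a Euclidean ball and step 3 is its optimistic action.

### 4.3 Regret Upper Bounds

The restricted eigenvalue condition at time $t$ is
$$u^\top D_tu\ge\kappa t\quad\text{for all }u\in A.\tag{RE}$$
To obtain it, [10] assumes that the conditional covariances of the adaptive actions have restricted minimum eigenvalue at least a constant $\kappa_0>0$. This is equation (40) there, with positivity stated in the proof of its Lemma 8. Its Theorem 1 then requires $\kappa<\kappa_0$ for large $T$. We use only the weaker condition on second moments: almost surely,
$$\mathbb E[\langle x_t,u\rangle^2\mid\mathcal H_{t-1}]\ge\kappa_0\quad\text{for all }u\in A\text{ and }n<t\le T,\qquad\text{where }\kappa<\kappa_0\le1.\tag{C}$$

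**Theorem 1.** *Run Algorithm 1, and let $N$ be the number of times $t\in\{n,\dots,T-1\}$ at which (RE) fails. With probability at least $1-1/T$,*
$$R_T\le2(n+N)+6\sqrt{(1+\beta^2)\,pT\log(1+T/p)}.\tag{6}$$
*Under (C), with probability at least $1-2/T$, the same bound holds with $n+N$ replaced by $t_0+1$, where*
$$t_0=\frac{2n}{\kappa_0-\kappa}+\frac{16\log(2T^2)}{(\kappa_0-\kappa)^2}.$$
*In particular, under (C), the bound (1) holds for all sufficiently large $T$.*

As in [10], the notation $\widetilde O$ hides logarithms and the constants $B,L,\rho,\kappa,\kappa_0$.

**Theorem 2.** *For every $T\ge2$, without assuming (C), Algorithm 1′ satisfies*
$$R_T\le(2+4\lambda\psi)\sqrt{pT}=O\big((1+B)\,\psi w\sqrt{pT\log T}\big)$$
*with probability at least $1-T^{-2}$.*

Assumption (C) is restrictive. If $A$ contains a vector $v\perp\theta^*$, then (2) gives $v^\top D_Tv\le2R_T$. In that case, (RE) at time $T$ with constant $\kappa$ is incompatible with sublinear regret. Theorem 2 establishes the rate (1) on every instance, including these.

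## 5 Analysis

### 5.1 Standard Tools

We quote two inequalities.

**Gaussian concentration** [5, Theorem 5.5]. If $f$ is $K$-Lipschitz for the Euclidean norm, then for every real $a$,
$$\mathbb E e^{af(g)}\le\exp\big(a\,\mathbb Ef(g)+a^2K^2/2\big).$$

**Azuma's inequality in a Euclidean space** [15, Theorem 3.5]. If a martingale $(M_t)$ starts at zero and its increments have Euclidean norm at most $c$, then for $h>0$,
$$P(\|M_t\|\ge h)\le2\exp\big(-h^2/(2tc^2)\big).$$

### 5.2 Restricted Eigenvalue Condition

A round in which (RE) fails costs at most $2$, so we can afford to discard the early rounds. After that, a crude Frobenius norm bound suffices, and the geometry of $A$ plays no role.

**Lemma 2.** *Under (C), with probability at least $1-1/T$, (RE) holds for all $t_0\le t\le T$.*

**Proof:** Consider the matrix martingale
$$M_t=\sum_{s\le t}\big(x_sx_s^\top-\mathbb E[x_sx_s^\top\mid\mathcal H_{s-1}]\big).$$
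Each increment is a difference of two positive semidefinite matrices of Frobenius norm at most $1$. Their inner product is nonnegative, so the increment has norm at most $\sqrt2$.

By Azuma's inequality and a union bound, with probability at least $1-1/T$ we have $\|M_t\|_F\le2\sqrt{t\log(2T^2)}$ for all $t\le T$. On this event, every $u\in A$ satisfies
$$u^\top D_tu\ge\kappa_0t-n-2\sqrt{t\log(2T^2)}.$$
For $t\ge t_0$, each subtracted term is at most $(\kappa_0-\kappa)t/2$. ∎

### 5.3 Bound on the Regularization Parameter

The next lemma replaces generic chaining. Inside a convex function, each increment $\eta_sx_s$ can be exchanged for a Gaussian vector whose law does not depend on the past. The Gaussian width then appears through its definition.

**Lemma 3.** *Let $P_1,\dots,P_t$ be deterministic nonzero orthogonal projections with $P_sx_s=x_s$ and $\sum_{s\le t}P_s=kI$. Then, with probability at least $1-T^{-2}$,*
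$$2\rho R^*(S_t)\le\lambda\sqrt k.$$
*In particular, taking $P_s=I$, this holds with $k=t$ for any algorithm.*

**Proof:** Put $b=B\sqrt{\pi/2}$ and let $F:\mathbb R^p\to[0,\infty)$ be convex.

First consider one increment. Fix a nonzero orthogonal projection $P$, a vector $x=Px$ with $\|x\|_2\le1$, and a centered random variable $\eta$ with $|\eta|\le B$. Write $x=\|x\|_2e$ with $e$ a unit vector in the range of $P$. The sign $\varepsilon$ of $\langle g,e\rangle$ is uniform on $\{\pm1\}$, and $\mathbb E[g\mid\varepsilon]=\sqrt{2/\pi}\,\varepsilon e$. Hence $\mathbb E[bPg\mid\varepsilon]=B\varepsilon e$, and
$$\mathbb EF(\eta x)\le\tfrac12F(Be)+\tfrac12F(-Be)\le\mathbb EF(bPg).\tag{7}$$
The first inequality bounds $F$ by its chord on the segment $[-Be,Be]$. The second is Jensen's inequality.

Now let $g_1,\dots,g_t$ be independent copies of $g$, independent of the bandit process, and put
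$$Z_s=S_s+b\sum_{j=s+1}^tP_jg_j.$$
Condition on $\mathcal F_{s-1}$ and $g_{s+1},\dots,g_t$. Then $Z_s$ and $Z_{s-1}$ equal the same fixed vector plus $\eta_sx_s$ and $bP_sg_s$, respectively. Applying (7) to a translate of $F$ gives $\mathbb EF(Z_s)\le\mathbb EF(Z_{s-1})$. Since $Z_t=S_t$ and $Z_0\sim N(0,b^2kI)$,
$$\mathbb EF(S_t)\le\mathbb EF(b\sqrt k\,g).$$

Take $F(y)=\exp\big(aR^*(y)/(b\sqrt k)\big)$ with $a>0$. The function $R^*$ is $(\phi/2)$-Lipschitz, so Gaussian concentration and Markov's inequality give
$$P\big(R^*(S_t)>b\sqrt k\,(w+h)\big)\le\exp(-ah+a^2\phi^2/8).$$
For $h=\phi\sqrt{\log T}$ and $a=4h/\phi^2$, the right side is $T^{-2}$. Finally,
$$b(w+h)\le B\sqrt\pi\,(1+\alpha)w\le\lambda/(2\rho).\qquad∎$$

### 5.4 Regret Analysis

The following is the determinant argument of [7]. We add a rescaling that lets us work with $I+D_t$, so no lower bound on $\det D_n$ is required.

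**Lemma 4.** *For Algorithm 1, let $G$ be the set of rounds $t>n$ with $\theta^*\in C_{t-1}$. Then*
$$\sum_{t\in G}r_t^2\le32(1+\beta^2)\,p\log(1+T/p).$$

**Proof:** Put $V_t=I+D_t$ and $q_t=x_t^\top V_{t-1}^{-1}x_t\in[0,1]$. For $t\in G$, define $u=x_t+a\theta^*$ as follows.

- If $D_{t-1}$ is invertible, take $a=1/\|\widetilde\theta_t\|_2$. Then $a\le1$ because $\theta^*\in C_{t-1}$, and $u=a(\theta^*-\widetilde\theta_t)$.
- If $D_{t-1}$ is singular, take $a=0$. Then $u\in\ker D_{t-1}$.

In both cases,
$$\|u\|_2\le2,\qquad\|u\|_{D_{t-1}}\le2\beta,\qquad\langle x_t,u\rangle=(1-a)+ar_t\ge r_t/2.$$
Cauchy–Schwarz therefore gives
$$r_t^2\le4\|u\|_{V_{t-1}}^2q_t\le16(1+\beta^2)q_t.$$
Now $q_t\le2\log(1+q_t)$ and $\det V_t=(1+q_t)\det V_{t-1}$. Hence
$$\sum_{t\le T}q_t\le2\log\det V_T\le2p\log(1+T/p),$$
where the last step uses $\operatorname{tr}V_T\le p+T$ and the AM–GM inequality. ∎

**Proof of Theorem 1:** By Lemma 3 and a union bound, with probability at least $1-1/T$ we have $2\rho R^*(S_t)\le\lambda\sqrt t$ for all $t\le T$. On this event, whenever $t\ge n$ and (RE) holds, Lemma 1 gives
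$$\|\hat\theta_t-\theta^*\|_{D_t}\le\lambda\psi/\sqrt\kappa\le\beta.$$
So at most $n+N$ rounds lie outside $G$, and each costs at most $2$. By Cauchy–Schwarz, the rounds in $G$ cost at most $(T\sum_{t\in G}r_t^2)^{1/2}$. Lemma 4 now gives (6).

Under (C), Lemma 2 gives $n+N\le t_0+1$ outside a further event of probability at most $1/T$. Since $t_0=O(n+\log T)$ and $\beta=\lambda\psi/\kappa$, the bound (1) follows from (3). ∎

**Proof of Theorem 2:** Exploration costs at most
$$2\min(pm,T)\le2\min(p,T)+2\lambda\psi\sqrt{pT}\le(2+2\lambda\psi)\sqrt{pT}.$$
If $pm\ge T$, we are done. Otherwise $D_{pm}=mI$. Apply Lemma 3 with $P_s=x_sx_s^\top$ and $k=m$, and then Lemma 1 with $\kappa=1$. With probability at least $1-T^{-2}$,
$$\|\hat\theta-\theta^*\|_2^2\le\lambda^2\psi^2/m.$$
Let $x$ be the committed action. Since $-x$ is a nearest unit vector to $\hat\theta$, we have $\|x+\theta^*\|_2\le2\|\hat\theta-\theta^*\|_2$. By (2), the remaining rounds cost at most
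$$2T\lambda^2\psi^2/m\le2\lambda\psi\sqrt{pT}.\qquad∎$$

Substituting the standard values of $\psi$ and $w$ from [3] recovers the three examples of [10].

**Corollary 1.** *The following bounds hold with high probability for Algorithm 1 under (C) and for large $T$. They hold for Algorithm 1′ without either restriction.*

| Structure of $\theta^*$ | $\psi$ | $w$ | Regret |
|---|---|---|---|
| Unstructured | $1$ | $O(\sqrt p)$ | $\widetilde O(p\sqrt T)$ |
| $s$-sparse | $O(\sqrt s)$ | $O(\sqrt{\log 2p})$ | $\widetilde O(\sqrt{spT})$ |
| $s$ active groups among $K$ disjoint groups of size at most $d$ | $O(\sqrt s)$ | $O(\sqrt{d+\log K})$ | $\widetilde O(\sqrt{s(d+\log K)pT})$ |

## 6 Conclusions

A direct comparison between the noise martingale and a Gaussian vector is enough to produce the Gaussian width in (1). It gives a short proof of the theorem of [10] under that paper's covariance assumption, and a shorter unconditional proof for Algorithm 1′.

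The assumption cannot be removed for Algorithm 1. Its penalty is sized for $t$ observations in every relevant direction, but a learner with small regret collects far less information orthogonally to $\theta^*$. We leave open whether another penalty schedule gives (1) unconditionally while keeping the update in every round.

## A The Covariance Assumption Cannot Be Dropped

The following instance meets all the conditions of Section 2. Its values of $p$, $\psi$ and $w$ are constants, so (1) would give regret $\widetilde O(\sqrt T)$.

**Proposition 1.** *Let $p=2$, $R=\|\cdot\|_1$, $\theta^*=(3/5,4/5)$, $B=1$ and $\eta_t\equiv0$. Fix $n$, $L$ and $\kappa$. For all sufficiently large $T$, every run of Algorithm 1 has $R_T>T^{2/3}$.*

**Proof:** Suppose there are runs with $R_T\le T^{2/3}$ along a sequence $T\to\infty$. All limits below are along this sequence. Both $\lambda$ and $\beta$ are $\Theta(\sqrt{\log T})$.

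By averaging, choose $t\in[T/2,T-1]$ with $r_{t+1}=O(T^{-1/3})$. Write $D=D_t$, $\hat\theta=\hat\theta_t$ and $\widetilde\theta=\widetilde\theta_{t+1}$. Playing a kernel vector raises the rank of the design matrix, so $D$ is invertible once $t\ge n+2$.

Let $v=(4/5,-3/5)$, a unit vector orthogonal to $\theta^*$. By (2),
$$D/t\to\theta^*\theta^{*\top},\qquad\|v\|_D^2\le2T^{2/3},\qquad\|x_{t+1}+\theta^*\|_2=O(T^{-1/6}).\tag{8}$$
Since there is no noise, (5) reads
$$D(\hat\theta-\theta^*)=-\tfrac12\lambda\sqrt t\,z,\tag{9}$$
where $z$ is a subgradient of $\|\cdot\|_1$ at $\hat\theta$.

**1. The subgradient is $(1,1)$.** Pairing (9) with $\hat\theta-\theta^*$ gives
$$\|\hat\theta-\theta^*\|_D^2\le\tfrac12\lambda\sqrt t\,\|\theta^*\|_1=o(t).$$
As $\beta^2=o(t)$, it follows that $\|\theta-\theta^*\|_D^2=o(t)$ uniformly on $C_t$. The first limit in (8) then yields
$$|\langle\theta,\theta^*\rangle-1|\le o(1)\,(1+\|\theta\|_2)\quad\text{uniformly for }\theta\in C_t.\tag{10}$$
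Now $\langle\widetilde\theta,\theta^*\rangle=(1-r_{t+1})\|\widetilde\theta\|_2$, so (10) forces $\|\widetilde\theta\|_2\to1$. Since $\|\hat\theta\|_2\le\|\widetilde\theta\|_2$, it also gives $\langle\hat\theta,\theta^*\rangle\to1$, and hence $\hat\theta\to\theta^*$. Both coordinates of $\hat\theta$ are eventually positive, so $z=(1,1)$.

**2. The bias in (9) is too large.** Put
$$q=v-c\,\theta^*,\qquad c=\frac{v^\top D\theta^*}{\theta^{*\top}D\theta^*}.$$
By (8), $c\to0$, so $\langle q,z\rangle\to1/5$. By construction,
$$q^\top D\theta^*=0,\qquad q^\top Dv=\|q\|_D^2\le\|v\|_D^2\le2T^{2/3}.$$
Also $\langle\widetilde\theta,v\rangle=-\|\widetilde\theta\|_2\langle x_{t+1},v\rangle=O(T^{-1/6})$.

Pair (9) with $q$, and expand $\widetilde\theta-\theta^*$ in the basis $\theta^*,v$:
$$\begin{aligned}
\tfrac12\lambda\sqrt t\,|\langle q,z\rangle|
&\le|q^\top D(\hat\theta-\widetilde\theta)|+|q^\top D(\widetilde\theta-\theta^*)|\\
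&\le\beta\|q\|_D+|\langle\widetilde\theta,v\rangle|\,\|q\|_D^2\\
&=O(\sqrt T).
\end{aligned}$$
The left side is $\Theta(\sqrt{T\log T})$, a contradiction. ∎
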